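# The Exact Worst Case of the Forward-Backward Iteration with Variable Steps in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Zhang and Wang used a Hilbert space inequality to show that the steps in an algorithm of Takahashi and Takahashi need not vary slowly. We ask what the underlying forward-backward iteration requires of its steps when nothing is assumed about the norm. Let $B$ be $m$-accretive, let $A=\kappa(I-U)$ with $U$ nonexpansive, and let $0<\lambda_n\le 1/\kappa$. For each such step sequence we determine the exact worst-case residual over all Banach spaces, and we characterize the sequences for which the residual tends to zero on every solvable problem. For the proximal point method ($\kappa=0$), the worst case is an explicit integral and the condition is $\sum\lambda_n^2=\infty$. For $\kappa>0$, an explicit resonance must also be excluded. We apply the results to norm convergence of anchored iterations in uniformly smooth spaces.

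## 1. Introduction

Throughout, $X$ is a real Banach space and $C\subseteq X$ is nonempty, closed and convex. We study the inclusion

$$0\in Ax^*+Bx^*,\qquad A=\kappa(I-U), \tag{1}$$

where $\kappa\ge0$, $U:C\to X$ is nonexpansive, and $B$ is $m$-accretive with domain in $C$. Its solution set is denoted by $Z$.

In a Hilbert space, $A$ is $\nu$-inverse strongly monotone exactly when it has this form with $\kappa=1/(2\nu)$. Moreover, under the usual hypotheses, the resolvent of a monotone bifunction is the resolvent of a maximal monotone operator [3]. Thus (1) contains the generalized equilibrium problem of [1, 2].

The forward-backward iteration starts from $x_0\in C$ and sets

$$x_n=T_{\lambda_n}x_{n-1},\qquad T_\lambda=(I+\lambda B)^{-1}(I-\lambda A). \tag{2}$$

We always assume $\lambda_n>0$ and $\kappa\lambda_n\le1$. The *residual* is $r_n=\|x_n-x_{n-1}\|/\lambda_n$.

Takahashi and Takahashi [2] combined the step (2) with an anchor and a further nonexpansive mapping. They obtained norm convergence in Hilbert spaces for steps satisfying

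$$0<a\le\lambda_n\le b<2\nu,\qquad |\lambda_n-\lambda_{n+1}|\to0. \tag{3}$$

The second condition serves to apply a lemma of Suzuki [4], which holds in every Banach space. Zhang and Wang [1] removed that condition by means of a Hilbert space inequality for averaged mappings. The Banach space theory in [5] assumes uniform convexity and $q$-uniform smoothness. Each approach thus restricts either the variation of the steps or the norm.

More is known when one of the operators vanishes. For $B=0$, (2) is the Krasnosel'skii–Mann iteration, studied in arbitrary normed spaces in [6, 7]. Baillon and Bruck [8] and Cominetti, Soto and Vaisman [9] established its universal rate, and Bravo and Cominetti [10] found tight bounds. See [11] for recent related work on Halpern's iteration.

For $A=0$, (2) is the proximal point method. Brézis and Lions [12] proved convergence in Hilbert spaces under $\sum\lambda_n^2=\infty$, and Gu and Yang [13] found the exact Euclidean rate for constant steps. In spaces with modulus of convexity of power type $q$, the condition $\sum\lambda_n^q=\infty$ makes the residual of a solvable problem tend to zero [14]. For arbitrary norms, constant steps are covered by Reich and Shafrir [15], and Nicolae [16] gave an iteration bound exponential in the inverse accuracy.

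We treat both operators together, for arbitrary norms and arbitrary steps in the above range. We define numbers $\rho_n$, depending only on $\kappa,\lambda_1,\dots,\lambda_n$, such that

$$r_n\le 2\rho_n\|x_0-z\|\qquad(z\in Z).$$

For each step sequence, a single problem in $\ell^\infty$ gives equality for all $n$ (Theorem 5). We bound $\rho_n$ explicitly, and evaluate it for $\kappa=0$ and for constant steps (Theorem 6). We then determine exactly when $\rho_n\to0$ (Theorem 7). In particular, the Brézis–Lions condition governs the proximal residual in the class of all Banach spaces. On the other hand, some step sequences work for $A=0$ and for $B=0$ in every Banach space, and for the sum in every Hilbert space, yet fail for the sum in $\ell^\infty$.

Several ideas are borrowed. Two-index recursions for resolvent iterates go back to Crandall and Liggett [17] and Kobayashi [18]; see [19] for a forward-backward version. Reading such a recursion as a race between two particles comes from [9], and realizing a recursive bound in a sup-norm space comes from [10]. The reflection argument is of Karlin–McGregor type [20]. Our main tool is a coalescing particle system with one common clock, which gives both the upper bound and the extremal problem.

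## 2. Preliminaries and Notations

*Notation.* With empty sums equal to zero, put

$$s_n=\frac1{\lambda_n}-\kappa\ge0,\qquad \Lambda_n=\sum_{k=1}^n\lambda_k,\qquad V_n=\sum_{k=1}^n\lambda_k^2(1-\kappa\lambda_k).$$

We recall three definitions.

(i) $B$ is *accretive* if $\|x-y\|\le\|x-y+\lambda(b-b')\|$ for all $b\in Bx$, $b'\in By$ and $\lambda>0$.

(ii) An accretive $B$ is *$m$-accretive* if $I+\lambda B$ is onto for all $\lambda>0$. Its resolvents $J_\lambda=(I+\lambda B)^{-1}$ are nonexpansive. An example is $L(I-W)$, with $L>0$ and $W:X\to X$ nonexpansive.

(iii) $T:C\to C$ is *firmly nonexpansive* if the operator with graph $\{(Tx,x-Tx):x\in C\}$ is accretive.

The next two lemmas are needed only in Section 4. The first follows from Reich's theorem [21], as in the proof of [22, Theorem 3.1]. The second is from [22].

**Lemma 1.** *Let $X$ be uniformly smooth with duality mapping $j$, and let $T:C\to C$ be nonexpansive with a fixed point. There is a sunny nonexpansive retraction $Q$ of $C$ onto $\operatorname{Fix}(T)$. If $u\in C$ and $(x_n)\subseteq C$ is bounded with $x_n-Tx_n\to0$, then $\limsup_n\langle u-Qu,j(x_n-Qu)\rangle\le0$.*

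**Lemma 2.** *Suppose $0\le a_n\le(1-\alpha_n)a_{n-1}+\alpha_nc_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.*

For a function $\phi$ of integer pairs $0\le m\le n$, and for $1\le m<n$, define

$$\mathcal L\phi(m,n)=s_m\phi(m-1,n)+s_n\phi(m,n-1)+\kappa\phi(m-1,n-1)-(s_m+s_n+\kappa)\phi(m,n).$$

Induction on $m+n$ gives a maximum principle: if $\mathcal L\phi\ge0$, and $\phi\le0$ on the pairs with $m=0$ or $m=n$, then $\phi\le0$ everywhere. The same induction shows that there is a unique $d$ with

$$\mathcal Ld=0,\qquad d(n,n)=0\ \ (n\ge0),\qquad d(0,n)=1\ \ (n\ge1). \tag{4}$$

We set

$$\rho_n=\frac{d(n-1,n)}{\lambda_n}.$$

Since $(s_k+\kappa)\lambda_k=1$, the *gap* $G(m,n)=\Lambda_n-\Lambda_m$ satisfies

$$\mathcal LG=0,\qquad \mathcal L(G^2)=s_m\lambda_m^2+s_n\lambda_n^2+\kappa(\lambda_m-\lambda_n)^2. \tag{5}$$

Now take independent Poisson clocks: one of rate $s_k$ at each site $k\ge1$, and a *common clock* of rate $\kappa$. Start a particle at every site. A particle at $k\ge1$ moves to $k-1$ when clock $k$ or the common clock rings. Thus the holding times of a given particle are independent exponential variables, with mean $\lambda_k$ at site $k$.

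Let $\tau_k$ be the time at which the particle started at $k$ reaches $0$. Particles never overtake one another, and they stay together after meeting. Hence $0=\tau_0<\tau_1\le\tau_2\le\cdots$.

The positions $M_t\le N_t$ of two particles form a Markov chain with generator $\mathcal L$ until $M_t=N_t$ or $M_t=0$. We write $G_t=G(M_t,N_t)$.

**Lemma 3.** (i) *For $m\le n$, $d(m,n)=\mathbb P(\tau_m<\tau_n)$.*

(ii) *Start the pair at $(n-1,n)$, let $R>0$, and put $\bar\lambda=\max_{k\le n}\lambda_k$. Let $\zeta$ be the first time at which $M_t=N_t$, $M_t=0$, or $G_t\ge R$. Then $G_{t\wedge\zeta}$ is a martingale, and*

$$d(n-1,n)\le\frac{\lambda_n}R+\mathbb P(M_\zeta=0),\qquad \mathbb EG_\zeta^2\le(R+\bar\lambda)\lambda_n. \tag{6}$$

*Proof.* For $m<n$, we have $\tau_m<\tau_n$ exactly when the lower particle reaches $0$ before the two meet. Conditioning on the first jump shows that the probability of this event solves (4). This proves (i).

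By (5), $G_{t\wedge\zeta}$ is a bounded nonnegative martingale, so $\mathbb EG_\zeta=\lambda_n$. If $\tau_{n-1}<\tau_n$, then $G_\zeta\ge R$ or $M_\zeta=0$. Markov's inequality gives the first estimate. The second follows from $G_\zeta\le R+\bar\lambda$. □

## 3. Algorithm and Its Convergence

First we record the elementary properties of one step.

**Lemma 4.** *Let $\lambda>0$ and $\kappa\lambda\le1$.*

(a) *$T_\lambda:C\to C$ is nonexpansive, and $\operatorname{Fix}(T_\lambda)=Z$.*

(b) *If $v\in(A+B)z$, then $\|T_\lambda z-z\|\le\lambda\|v\|$.*

(c) *Along (2), $(A+B)x_n$ contains an element of norm at most $r_n$. Consequently $\|T_\lambda x_n-x_n\|\le\lambda r_n$ and $r_{n+1}\le r_n$.*

*Proof.* The mapping $I-\lambda A=(1-\kappa\lambda)I+\kappa\lambda U$ is nonexpansive, and $x=T_\lambda x$ means $-Ax\in Bx$. This gives (a). For (b), use $z=J_\lambda((I-\lambda A)z+\lambda v)$. For (c), take the element

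$$\lambda_n^{-1}\big[(I-\lambda_nA)x_{n-1}-(I-\lambda_nA)x_n\big]\in(A+B)x_n$$

and apply (b). □

**Theorem 5.** *Fix $\kappa\ge0$ and steps $\lambda_n>0$ with $\kappa\lambda_n\le1$.*

(a) *For every problem (1) in every Banach space, and all $z$ and $v\in(A+B)z$, iteration (2) satisfies*

$$r_n\le\|v\|+2\rho_n\|x_0-z\|\qquad(n\ge1). \tag{7}$$

(b) *There are a problem (1) with $C=X=\ell^\infty$, $U$ linear and $0\in Z$, and a point $x_0$ with $\|x_0\|=1/2$, such that $r_n=\rho_n$ for every $n\ge1$.*

**Theorem 6.** *The sequence $(\rho_n)$ is nonincreasing and has the following properties.*

(a) *For all $n$,*

$$\Big(\pi\sum_{k=1}^n\lambda_k^2\Big)^{-1/2}\le\rho_n\le\frac{1+\sqrt2}{\sqrt{V_n}}. \tag{8}$$

(b) *If $\kappa=0$, then*

$$\rho_n=\frac1\pi\int_{-\infty}^{\infty}\prod_{k=1}^n\frac1{1+\lambda_k^2\xi^2}\,d\xi\ \le\ \Big(\sum_{k=1}^n\lambda_k^2\Big)^{-1/2}. \tag{9}$$

(c) *If $\lambda_n\equiv\lambda$ and $\mu=\kappa\lambda<1$, then*

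$$\sum_{n\ge0}\lambda\rho_{n+1}y^n=\frac1{2(1-\mu)}\left(\sqrt{\frac{(2-\mu)^2-\mu^2y}{1-y}}-\mu\right)\quad(0\le y<1), \tag{10}$$

*and $\rho_n\sqrt{\pi V_n}\to1$.*

Call an index $n$, and the corresponding site, *long* if $\kappa\lambda_n>1/2$, and *short* otherwise. If there are infinitely many long indices $n_1<n_2<\cdots$, put

$$g_i=\sum_{n_i<k<n_{i+1}}\lambda_k,\qquad w_i=\Big(\sum_{n_i<k<n_{i+1}}\lambda_k^2\Big)^{1/2}.$$

We say that $(\lambda_n)$ is *resonant* if it has infinitely many long indices and, for some integer $p\ge1$,

$$\sum_{i}\big[(1-\kappa\lambda_{n_i})+w_i+|g_{i+p}-g_i|\big]<\infty. \tag{11}$$

In words, nearly maximal steps are separated by finely divided runs whose total lengths are nearly periodic. Resonance is impossible if $\limsup\kappa\lambda_n<1$, and in particular if $\kappa=0$.

**Theorem 7.** *For $\kappa\ge0$ and steps $\lambda_n>0$ with $\kappa\lambda_n\le1$, the following are equivalent.*

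(i) *For every problem (1) in every Banach space and every $x_0$, $r_n\to\operatorname{dist}(0,\operatorname{ran}(A+B))$.*

(ii) *For every solvable problem (1) in $\ell^\infty$ and every $x_0$, $r_n\to0$.*

(iii) *$\sum\lambda_n^2=\infty$, and $(\lambda_n)$ is not resonant.*

The proofs rest on two further lemmas. Note that (2) is equivalent to

$$b_n:=s_n(x_{n-1}-x_n)+\kappa(Ux_{n-1}-x_n)\in Bx_n. \tag{12}$$

**Lemma 8.** *Let $B$ be accretive, not necessarily $m$-accretive, and let $(x_n)\subseteq C$ satisfy (12). If $\|x_n-x_0\|\le D+c\Lambda_n$ for all $n$, then*

$$\|x_n-x_m\|\le D\,d(m,n)+c\,G(m,n)\qquad(0\le m\le n).$$

*Proof.* For $1\le m<n$, the definition of $b_n$ gives

$$\begin{aligned}&(s_m+s_n+\kappa)(x_n-x_m)+b_n-b_m\\&\qquad=s_m(x_n-x_{m-1})+s_n(x_{n-1}-x_m)+\kappa(Ux_{n-1}-Ux_{m-1}).\end{aligned} \tag{13}$$

By accretivity, the left side has norm at least $(s_m+s_n+\kappa)\|x_n-x_m\|$. Since $U$ is nonexpansive, $\delta(m,n)=\|x_n-x_m\|$ satisfies $\mathcal L\delta\ge0$. Apply the maximum principle to $\delta-Dd-cG$. □

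A jump of a pair of particles is called a *slip* if exactly one of the two particles leaves a long site in that jump. Suppose the pair starts at $(n_{i+1},n_{i+p+1})$, with $p\ge1$. Unless a slip occurs, the particles leave together, and the first to reach its next long site waits there until the other has reached its own. The pair then occupies $(n_i,n_{i+p})$ without having met. Let $q_{i,p}$ be the probability that a slip occurs before this *round* is completed.

**Lemma 9.** *Let $\kappa=1$, assume that there are infinitely many long indices, and put*

$$\varepsilon_{i,p}=(1-\lambda_{n_{i+1}})+(1-\lambda_{n_{i+p+1}})+w_i+w_{i+p}+|g_{i+p}-g_i|.$$

*There is an absolute constant $c>0$ such that $c\min\{1,\varepsilon_{i,p}\}\le q_{i,p}\le2\varepsilon_{i,p}$.*

*Proof.* Write $\varepsilon_{i,p}=\varepsilon'+\varepsilon''$, where $\varepsilon'$ consists of the first two terms. The first jump is a slip with probability $q'=s/(1+s)$, where $s=s_{n_{i+1}}+s_{n_{i+p+1}}$. At a long site, $1-\lambda_k\le s_k\le2(1-\lambda_k)<1$. Hence

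$$\varepsilon'/3\le q'\le2\varepsilon'. \tag{14}$$

Suppose the first jump is not a slip, and restart time there. Let $\sigma$ and $\sigma'$ be the arrival times of the lower particle at $n_i$ and of the upper particle at $n_{i+p}$. Put $\Delta=|\sigma-\sigma'|$.

As a sum of independent exponential variables, $\sigma$ has mean $g_i$, variance $w_i^2$, and fourth central moment at most $9w_i^4$. The same holds for $\sigma'$ with $i+p$ in place of $i$. Thus

$$\mathbb E\Delta\le\varepsilon'',\qquad \mathbb E\Delta^4\le9(\varepsilon'')^4.$$

The variable $\sigma-g_i$ is the terminal value of the compensated jump martingale $(t\wedge\sigma)+\Lambda_{M_{t\wedge\sigma}}-\Lambda_{M_0}$, and similarly for $\sigma'-g_{i+p}$. These two martingales jump simultaneously only at rings of the common clock up to time $\sigma\wedge\sigma'$. At short sites, $\lambda_k\lambda_l\le(\lambda_k+\lambda_l)/4$. Also $\mathbb E\int_0^\sigma\lambda_{M_t}\,dt=w_i^2$, and likewise for the upper particle. Therefore

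$$\operatorname{Cov}(\sigma,\sigma')=\mathbb E\int_0^{\sigma\wedge\sigma'}\lambda_{M_t}\lambda_{N_t}\,dt\le\tfrac14(w_i^2+w_{i+p}^2).$$

It follows that

$$\mathbb E\Delta^2\ge|g_{i+p}-g_i|^2+\tfrac12(w_i^2+w_{i+p}^2)\ge\tfrac15(\varepsilon'')^2.$$

The Paley–Zygmund inequality for $\Delta^2$ gives $\mathbb P(\Delta\ge\varepsilon''/4)\ge1/900$. Hence $\mathbb E\min\{1,\Delta\}\ge\min\{1,\varepsilon''\}/3600$.

Let $Y$ be the holding time, at its new long site, of the particle that arrives first (either particle in case of a tie). A slip occurs in this round exactly when $Y\le\Delta$. Call the probability of this event $q''$. Given the past at time $\sigma\wedge\sigma'$, the departure rate $\omega$ of this particle lies in $[1,2)$. Optional stopping at $\sigma\vee\sigma'$ gives

$$q''=\mathbb E\big[\omega\min\{Y,\Delta\}\big].$$

Since $\min\{1,\Delta\}\le\mathbf 1_{\{Y\le\Delta\}}+\min\{Y,\Delta\}$, we obtain

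$$\tfrac12\mathbb E\min\{1,\Delta\}\le q''\le2\mathbb E\Delta. \tag{15}$$

Finally, $q_{i,p}=1-(1-q')(1-q'')$ lies between $\max\{q',q''\}$ and $q'+q''$. The assertion follows from (14) and (15). □

*Proof of Theorem 5.* (a) By Lemma 4, $\|x_n-z\|\le\|x_{n-1}-z\|+\lambda_n\|v\|$. Thus $\|x_n-x_0\|\le2\|x_0-z\|+\Lambda_n\|v\|$. Lemma 8 with $m=n-1$ gives (7).

(b) We first build a nearly extremal problem for the first $K$ steps. For $0\le m<n\le K$ and $0\le k\le K$, put

$$f_{mn}(k)=\mathbb P(\tau_k>\tau_m\ \text{or}\ \tau_k\ge\tau_n).$$

The events for $k$ and $l$ coincide on $\{\tau_k=\tau_l\}$, so

$$|f_{mn}(l)-f_{mn}(k)|\le d(k,l)\qquad(k\le l). \tag{16}$$

Since $(\tau_k)$ is nondecreasing,

$$f_{mn}(n)=1,\qquad f_{mn}(k)=1-d(k,n)\ \ (k\le m),\qquad f_{mn}(n-1)-f_{mn}(m)=d(m,n-1). \tag{17}$$

Two small perturbations will make the inequalities strict. Let $e_{mn}(k)$ be $1$ for $k=n$, $0$ for $k=m$, and $1/2$ otherwise. Let $h_k=\Lambda_K^{-1}\sum_{i=1}^k\lambda_i/i\in[0,1]$. The function $H(m,n)=h_n-h_m$ satisfies

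$$\mathcal LH(m,n)=\Lambda_K^{-1}\Big(\frac1m-\frac1n\Big)>0.$$

Let $X_K$ be the sup-norm space with one coordinate for each pair $0\le m<n\le K$ and one extra coordinate $*$. Define a linear nonexpansive mapping by

$$(Ux)(m,n)=x(m-1,n-1)\ \ (m\ge1),\qquad(Ux)(0,n)=0,\qquad(Ux)(*)=x(*).$$

For small $\eta>0$ and $\theta=1-\eta-\eta^2$, define $x_0,\dots,x_K\in X_K$ by

$$x_k(m,n)=\theta f_{mn}(k)+\eta h_k+\eta^2e_{mn}(k)-\tfrac12,\qquad x_k(*)=\tfrac12+\eta.$$

Define $b_1,\dots,b_K$ by the formula in (12).

By (16) and (17), for $m<n$,

$$\|x_n-x_m\|=\theta d(m,n)+\eta H(m,n)+\eta^2.$$

Because of the term $e_{mn}$, this norm is attained only at the coordinate $(m,n)$, where $x_n-x_m$ is positive. For $m\ge1$, evaluating (13) at that coordinate and using (17) gives

$$(b_n-b_m)(m,n)=\theta\,\mathcal Ld(m,n)+\eta\,\mathcal LH(m,n)+O(\eta^2).$$

This is positive for all these finitely many pairs once $\eta$ is small. Similarly, $\|x_k\|=1/2+\eta$ is attained only at $*$, and $b_k(*)=0$.

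Consequently, for large $L$, the mapping

$$W0=0,\qquad Wx_k=x_k-b_k/L\quad(1\le k\le K)$$

is nonexpansive. Indeed, in each difference the norming coordinate does not grow in modulus, and every other coordinate has strict slack. Extend each coordinate of $W$ to a $1$-Lipschitz real function on $X_K$. The extended $W$ is nonexpansive, so $B=L(I-W)$ is $m$-accretive, with $B0=0$ and $Bx_k=b_k$. Thus $0\in Z$, and $x_0,\dots,x_K$ is an orbit of (2).

Dilate this problem by the factor $(1+2\eta)^{-1}$. Then $\|x_0\|=1/2$, and

$$r_n\ge\frac{\theta}{1+2\eta}\,\rho_n\qquad(n\le K).$$

Choose such a problem for each $K$, with $\eta=\eta_K\to0$. Form the $\ell^\infty$-sum of the spaces $X_K$, which is isometric to $\ell^\infty$. Let $U$ and $B$ act componentwise, the domain of $B$ being the set of points with bounded image. The component resolvents are nonexpansive and fix $0$, so $B$ is $m$-accretive and (2) acts componentwise. The combined starting point has norm $1/2$, and its residuals satisfy $r_n\ge\rho_n$ for every $n$. Part (a) gives equality. □

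*Proof of Theorem 6.* Monotonicity follows from Theorem 5(b) and Lemma 4(c).

(b) Run two independent particles from $n-1$ and $n$, and let $\sigma,\sigma'$ be their arrival times at $0$. Since $\kappa=0$, the pair has generator $\mathcal L$ until the particles meet or the lower one reaches $0$. If they meet first, each is equally likely to arrive first. Otherwise $\sigma<\sigma'$. Hence $d(n-1,n)=\mathbb E\operatorname{sgn}(\sigma'-\sigma)$. Moreover,

$$\mathbb E\sin\xi(\sigma'-\sigma)=\operatorname{Im}\frac{1}{1-i\lambda_n\xi}\prod_{k<n}\frac1{1+\lambda_k^2\xi^2}=\lambda_n\xi\prod_{k\le n}\frac1{1+\lambda_k^2\xi^2}.$$

Now use $\operatorname{sgn}y=\pi^{-1}\int_{-\infty}^\infty\xi^{-1}\sin(\xi y)\,d\xi$, whose symmetric partial integrals are uniformly bounded. This proves the equality in (9). The inequality follows from $\prod(1+\lambda_k^2\xi^2)\ge1+\xi^2\sum\lambda_k^2$.

(a) For $\kappa=0$, the lower bound follows from (9) and $1+y\le e^y$. The extremal problem for $\kappa=0$ is also a problem for any $\kappa>0$, with $U=I$. Theorem 5(a) therefore extends the lower bound to $\kappa>0$.

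For the upper bound, assume $V_n>0$ and use Lemma 3(ii). Applying $\mathcal L$ to the function $(m,n)\mapsto V_m$ gives $-s_m\lambda_m^2$. By (5), $G_t^2+V_{M_t}$ is therefore a submartingale up to $\zeta$. Its initial value is $\lambda_n^2+V_{n-1}\ge V_n$. Hence

$$V_n\,\mathbb P(M_\zeta=0)\le\mathbb E(V_n-V_{M_\zeta})\le\mathbb EG_\zeta^2.$$

By (6), $\rho_n\le1/R+(R+\bar\lambda)/V_n$. Also $\bar\lambda\le1/\rho_n$, because $\rho_n\le\rho_k\le1/\lambda_k$ for $k\le n$. With $R=\sqrt{V_n}$, the number $y=\rho_n\sqrt{V_n}$ satisfies $y\le2+1/y$. Thus $y\le1+\sqrt2$.

(c) Extend the sites to $\mathbb Z$ and start two particles at adjacent sites. Their distance is a symmetric nearest-neighbor walk with holding, so they meet almost surely. Let $\chi$ be the number of jumps of the lower particle before they meet, and put $\psi(y)=\mathbb Ey^\chi$. Conditioning on the first jump gives

$$(2-\mu)\psi=(1-\mu)(1+y\psi^2)+\mu y\psi.$$

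Since $\lambda\rho_{n+1}=\mathbb P(\chi\ge n)$, the series in (10) equals $(1-y\psi)/(1-y)$. The discriminant of the quadratic is $(1-y)((2-\mu)^2-\mu^2y)$, and the root bounded at $y=0$ gives (10).

As $y\uparrow1$, the series is asymptotic to $((1-\mu)(1-y))^{-1/2}$. Its coefficients are monotone, so Karamata's Tauberian theorem gives $\lambda\rho_n\sim(\pi(1-\mu)n)^{-1/2}$. □

*Proof of Theorem 7.* If $\rho_n\to0$, then (7) and Lemma 4(c) give (i). Clearly (i) implies (ii), and (ii) implies $\rho_n\to0$ by Theorem 5(b). It remains to show that $\rho_n\to0$ is equivalent to (iii).

By (8), the condition $\sum\lambda_n^2=\infty$ is necessary, and it is sufficient when $\kappa=0$. We therefore assume it, and let $\kappa>0$. Replacing $(\kappa,\lambda_n)$ by $(1,\kappa\lambda_n)$ leaves $d$ unchanged, so we may take $\kappa=1$.

*Case 1: the sequence is resonant.* Take $p$ as in (11). By Lemma 9, there is $i_0$ with $\sum_{i\ge i_0}q_{i,p}\le1/2$. For $i\ge i_0$, the pair started at $(n_i,n_{i+p})$ then reaches $(n_{i_0},n_{i_0+p})$ with probability at least $1/2$. Thus

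$$d(n_i,n_{i+p})\ge\tfrac12d(n_{i_0},n_{i_0+p})>0.$$

The last number is positive because the common clock may produce all the remaining jumps. On the other hand, Lemma 3(i) gives $d(m,n)\le\sum_{m<k\le n}\lambda_k\rho_k$, so

$$d(n_i,n_{i+p})\le p\,\big(1+\sup_lg_l\big)\,\rho_{n_i}.$$

The supremum is finite by (11). Hence $\rho_n$ does not tend to zero.

*Case 2: the sequence is not resonant.* If $V_n\to\infty$, we are done by (8). Otherwise there are infinitely many long indices, since $\sum\lambda_n^2=\infty$. Also, there is $k_0$ with $\lambda_k\notin(1/4,3/4)$ for $k\ge k_0$. A slip from sites beyond $k_0$ therefore changes the gap by at least $1/2$.

Fix $R>1$. By Lemma 9, $\sum_iq_{i,p}=\infty$ for every $p$. We can thus choose $i_0<i_1<\cdots$ such that $n_{i_0}\ge k_0$ and

$$\prod_{i_{l-1}<i<i_l}(1-q_{i,p})\le\tfrac12\qquad(l\ge1,\ 1\le p\le2R). \tag{18}$$

Fix an integer $L\ge1$ and a long index $n>n_{i_L}$. Start the pair at $(n-1,n)$, and let $\zeta$ be as in Lemma 3. For $0\le l\le L$, let $\zeta_l$ be the time at which the lower particle reaches $n_{i_l}$.

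Condition on the past at time $\zeta_l$, where $l\ge1$, and suppose $\zeta_l<\zeta$. Unless a slip occurs, the lower particle waits until the upper one occupies a long site $n_{i_l+p}$. If $p=0$, the particles meet. Otherwise $1\le p\le2R$, since the gap is less than $R$. The pair then begins the rounds indexed by $i=i_l-1,\dots,i_{l-1}+1$. A first slip in these rounds occurs no later than $\zeta_{l-1}$.

By (18), with conditional probability at least $1/2$, the interval $(\zeta_l,\zeta_{l-1}]$ therefore contains either the time $\zeta$ or a slip preceding $\zeta$.

These intervals are disjoint. The expected sum of the squared jumps of $G_{t\wedge\zeta}$ is at most $\mathbb EG_\zeta^2\le R+1$. So the expected number of slips preceding $\zeta$ in these intervals is at most $4(R+1)$. It follows that

$$\frac L2\,\mathbb P(M_\zeta=0)\le\frac12\sum_{l=1}^L\mathbb P(\zeta_l<\zeta)\le4(R+1)+1.$$

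Since $1/2<\lambda_n\le1$, (6) yields

$$\frac{\rho_n}2\le d(n-1,n)\le\frac1R+\frac{8R+10}L.$$

Let $n\to\infty$ along the long indices, then $L\to\infty$, and finally $R\to\infty$. As $(\rho_n)$ is nonincreasing, $\rho_n\to0$. □

## 4. Applications

Constant proximal steps give the exact rate for firmly nonexpansive mappings. In Banach spaces, this replaces the exponential iteration bound of [16] by a quadratic one.

**Corollary 10.** *Let $T:C\to C$ be firmly nonexpansive, let $x\in C$, and suppose $D=\sup_k\|T^kx-x\|<\infty$. Then*

$$\|T^{n+1}x-T^nx\|\le\frac D{4^n}\binom{2n}n\le\frac D{\sqrt{\pi n}}\qquad(n\ge1).$$

*For some such mapping on $\ell^\infty$ and some $x$ with $D=1$, the first inequality is an equality for every $n$.*

*Proof.* Apply Lemma 8 with $\kappa=c=0$, $\lambda_n\equiv1$ and $B=T^{-1}-I$. By (9), $\rho_{n+1}=4^{-n}\binom{2n}n$. For equality, take $T=J_1$ in Theorem 5(b), where $1=r_1\le D\le2\|x_0\|=1$. □

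Next we return to Hilbert spaces, and hence to generalized equilibrium problems. There the condition on the steps is weaker.

**Corollary 11.** *Let $\kappa>0$ and $0<\kappa\lambda_n\le1$. Iteration (2) converges weakly to a point of $Z$, for every solvable problem (1) in a Hilbert space and every $x_0$, if and only if*

$$\sum\lambda_n^2=\infty\qquad\text{and}\qquad\sum\lambda_n(1-\kappa\lambda_n)=\infty. \tag{19}$$

*Proof.* By scaling, take $\kappa=1$. Let $\Theta$ be the rotation of $\mathbb R^2$ by a right angle. For $(U,B)=(I,\Theta)$ and $(U,B)=(\Theta,0)$, we have $Z=\{0\}$. Step $n$ multiplies the squared norm by $(1+\lambda_n^2)^{-1}$ and $1-2\lambda_n(1-\lambda_n)$, respectively. Hence (19) is necessary.

Assume (19). The distances from $x_n$ to points of $Z$ are nonincreasing. By Lemma 4, the demiclosedness principle and Opial's lemma, it suffices to prove $r_n\to0$. Theorem 7 leaves only the resonant case.

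Suppose that $r_n\downarrow r>0$. Fix $z\in Z$, and put $a_n=Ax_n-Az$ and $b_n'=b_n+Az$. Then

$$x_n-z+\lambda_nb_n'=x_{n-1}-z-\lambda_na_{n-1}.$$

Square this identity, and use the monotonicity of $B$ and the $\frac12$-inverse strong monotonicity of $A$. Summing gives

$$\sum_n\big[\lambda_n^2\|b_n'\|^2+\lambda_n(1-\lambda_n)\|a_{n-1}\|^2\big]<\infty. \tag{20}$$

Thus $b_{n_i}'\to0$. Since $r_n=\|a_{n-1}+b_n'\|$, we get $\|a_{n_i-1}\|\to r$.

Put $c=r/(8r_1)$. We have $\|a_k-a_{k-1}\|\le2r_1\lambda_k$. For large $i$, it follows that $\|a_{k-1}\|\ge r/2$ whenever $n_i<k<n_{i+1}$ and $\Lambda_{n_{i+1}-1}-\Lambda_{k-1}\le c$. Since $w_i\to0$, these steps have total length at least $\min\{g_i,c/2\}$ for large $i$. By (20), $\sum g_i<\infty$. Together with (11), this gives $\sum\lambda_n(1-\lambda_n)<\infty$, contrary to (19). □

Finally we consider norm convergence. The next result needs neither slow variation of the steps nor uniform convexity.

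**Corollary 12.** *Let $X$ be uniformly smooth and $Z\ne\emptyset$. Let $\lambda_n>0$ with $\kappa\lambda_n<1$, and put $\gamma_n=\min\{1,\lambda_n^2(1-\kappa\lambda_n)\}$. Suppose*

$$\alpha_n\in(0,1),\qquad\sum\alpha_n=\infty,\qquad\alpha_n/\gamma_n\to0.$$

*For $u,x_0\in C$, the sequence $x_n=\alpha_nu+(1-\alpha_n)T_{\lambda_n}x_{n-1}$ converges in norm to $Qu$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $Z$.*

*Proof.* Put $T=T_{\lambda_1}$, $z=Qu$ and $D=\max\{\|u-z\|,\|x_0-z\|\}$. By induction, $\|x_n-z\|\le D$. Note that $\sum\gamma_n=\infty$.

Fix $K>0$. For large $n$, let $m$ be the largest index with $\sum_{m<k\le n}\gamma_k\ge K$. This sum is at most $K+1$, and $m\to\infty$ as $n\to\infty$. For $y_n=T_{\lambda_n}\cdots T_{\lambda_{m+1}}x_m$, we therefore have

$$\|y_n-x_n\|\le2D\sum_{m<k\le n}\alpha_k\to0.$$

Apply (7), (8) and Lemma 4(c) to the steps $\lambda_{m+1},\dots,\lambda_n$. This gives $\|y_n-Ty_n\|\le5\lambda_1D/\sqrt K$. As $K$ is arbitrary, $x_n-Tx_n\to0$. Now

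$$\|x_n-z\|^2\le(1-\alpha_n)\|x_{n-1}-z\|^2+2\alpha_n\langle u-z,j(x_n-z)\rangle,$$

and Lemmas 1 and 2 give $x_n\to z$. □

This also solves the common solution problem of [1, 2] in a class of Banach spaces. The algorithm differs from theirs: the additional mapping enters through the forward step, and there is no outer averaging.

**Corollary 13.** *Let $X$ be uniformly smooth and strictly convex. Let $S:C\to C$ be nonexpansive, with $\Omega=\operatorname{Fix}(S)\cap Z\ne\emptyset$. Suppose*

$$0<a\le\lambda_n\le b<\frac1{\kappa+1},\qquad\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty.$$

*For $u,x_0\in C$, the sequence*

$$x_n=\alpha_nu+(1-\alpha_n)J_{\lambda_n}\big(x_{n-1}-\lambda_n(A+I-S)x_{n-1}\big)$$

*converges in norm to a point of $\Omega$.*

*Proof.* We have $A+I-S=(\kappa+1)(I-U')$, where $U'=(\kappa U+S)/(\kappa+1)$ is nonexpansive. Every point of $\Omega$ is a zero of $A+I-S+B$. By Corollary 12, it suffices to prove the converse.

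Let $x$ be such a zero and let $z\in\Omega$. Since $Sx-x-Ax\in Bx$ and $-Az\in Bz$, accretivity gives

$$(\kappa+2)\|x-z\|\le\|\kappa(Ux-Uz)+(x-z)+(Sx-z)\|.$$

Hence $\|(x-z)+(Sx-z)\|\ge2\|x-z\|$, while $\|Sx-z\|\le\|x-z\|$. Strict convexity forces $Sx=x$, and then $x\in\Omega$. □

*Remark 14.* Let $\kappa=1$. For $i=1,2,\dots$, take one step of length $1$ followed by $4^i$ steps of length $4^{-i}$. Then (19) holds. So, on solvable problems, the residual tends to zero in every Hilbert space, and in every Banach space if $A=0$ (by (9)) or $B=0$ (by [9]). But $g_i=1$ and $w_i=2^{-i}$, so the sequence is resonant, and (2) fails on a solvable problem in $\ell^\infty$.

If $4^i$ is replaced by $(i+1)^2$, then $w_i=1/(i+1)$. The residual now tends to zero on every solvable problem in every Banach space, although $V_n$ is bounded. Thus the criterion of Theorem 7 lies strictly between (19) and the condition $V_n\to\infty$.
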